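\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A Parity Law for Advance Sales: Demand, Price, and the Best Calendar with Many Selling Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
(1) Problem definition: A firm sells $N$ units at a constant price over $T$ periods. Identical consumers, Poisson in number, prefer to buy late. They pay for a visit to the store and cannot see whether stock is left. When do they come, what price is best, and on which dates should the firm open?

(2) Academic/Practical relevance: Glazer, Hassin, and Nowik (2023) answered these questions for one unit, two periods, and high demand. We allow any $N$ and $T$, and find that the two-period answers are the first cases of an alternating pattern.

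(3) Methodology: We reduce equilibrium to a recursion in one variable, which each period with arrivals reflects.

(4) Results: Under high demand, sales fall with the price when an odd number of periods have arrivals, and rise when that number is even and positive. As the price falls, the set of such periods follows the order of the Gray code, and it can visit all $2^T$ subsets. An optimal price always produces a run of consecutive periods with arrivals whose length is odd. If some dates are compulsory and any earlier dates may be added, one added date suffices for optimality, and we give a formula for the optimal profit. If the added dates must come from a finite list, the problem is NP-hard, even for one unit. With demand of arbitrary size, the largest possible number of equilibria at a given price is $2^T-1$. Every equilibrium in which all consumers come, but not all in the same period, is unstable under the replicator dynamics.

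(5) Managerial implications: With many compulsory dates, the best price need not bring consumers at one time. A firm that is obliged to sell early can sometimes gain by selling earlier still.
\end{abstract}

\section{Introduction}

A shopper who would like to buy on Friday may go on Thursday, because the shelf may be empty by Friday. If many shoppers do so, Wednesday starts to look attractive. Glazer, Hassin, and Nowik (2023), henceforth GHN, studied the first step of this process. For two periods, one unit, and high demand they proved three results. Total arrivals rise with the price when consumers come in both periods. A firm that must open in both periods chooses a price at which they come in only one. And a firm that is free to choose does best by not selling early. For several units their evidence for these results is numerical. For low demand they give examples with three equilibria.

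The obligation that motivates their model, a lease that dictates opening days, covers many dates. We therefore allow any number $T$ of periods and any number $N$ of units. We keep their other assumptions, among them identical consumers and a constant price. Call a period \emph{active} if its arrival rate is positive. The first three results below assume high demand, meaning that there are so many potential consumers that some stay home.

\emph{When to buy.} Demand obeys a parity law (Theorem~\ref{parity}). It slopes down when the number of active periods is odd, and up when that number is even and positive. As the price falls, the sets of active periods appear in the order of the reflected Gray code. If the penalties for early purchase are small enough and more than halve from each period to the next, all $2^T$ sets appear. The demand curve then has $2^{T-1}-1$ separate upward-sloping stretches, although the equilibrium is unique at every price.

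\emph{What price to charge.} At an optimal price, some run of consecutive active periods has odd length (Theorem~\ref{price}). For $T=2$ this says that consumers come at one time. In general it is essentially the only restriction: every set that has an odd run and omits the first period is optimal in some market with one unit. On fine calendars that start early enough, the optimal number of active periods grows without bound (Proposition~\ref{fine}).

\emph{When to sell.} Suppose the firm must open on certain dates and may add any others before the last of them. Adding a date can strictly raise profit, and one added date is always enough. The joint choice of calendar and price reduces to $T$ explicit problems in one variable (Theorem~\ref{calendar}). If the added dates must come from a finite list, the choice is NP-hard, even with one unit and two compulsory dates (Theorem~\ref{hard}).

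\emph{Markets of any size.} At a given price there are at most $2^T-1$ equilibria, and the bound is attained for every $N$ and $T$ (Theorem~\ref{count}). An equilibrium in which nobody stays home can be stable under the replicator dynamics only if all consumers come in the same period (Theorem~\ref{unstable}). With three periods, these dynamics can fail to converge from almost every starting point.

The common cause is overshooting. Consumers enter a period until the \emph{average} chance of being served just pays for the visit. The last one in line has a worse chance than the average, so the crowd also deters visits at somewhat better dates. A small crowd today leaves room for a large one tomorrow, which leaves room for a small one the day after. We show that this indirect effect is always strong enough for each active period to reverse the sign of the response to the price. It also explains the added date, whose purpose is to draw just enough consumers to prevent a rush on a compulsory date.

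\section{Literature}

The closest work is GHN. The three results quoted above are, for one unit, the cases $T=2$ of Theorems~\ref{parity}(b) and~\ref{price}(a) and a consequence of the case $T=1$ of Theorem~\ref{calendar}. Our theorems thus also prove them for every $N$. The proofs in GHN use closed forms in the Lambert function. Ours use convexity.

Other explanations of advance selling rest on buyers' uncertainty about their valuations (Xie and Shugan 2001; see Liu and Zhan 2026 for queues), or on rationing that supports two different prices (Liu and van Ryzin 2008). Su and Zhang (2009) study consumers who pay a search cost and risk a stockout. In our model valuations are known and the price is fixed.

The study of strategic arrival times at queues goes back to Glazer and Hassin (1983) and is surveyed by Haviv and Ravner (2021). Arriving early for a scarce good is a form of bidding (Holt and Sherman 1982, Hirsch and Tang 2025), and a calendar is then a grid of permitted bids. Auctions on grids are studied by Chwe (1989) and, with an unknown number of bidders, by Lauermann and Speit (2023). Rasooly and Gavidia-Calderon (2021) find that existence of a symmetric pure equilibrium can depend on whether the number of possible values is odd. The parity in our paper is that of the equilibrium support, and it governs comparative statics.

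Instability under learning is known for dispersed prices (Hopkins and Seymour 2002) and for departure times at a traffic bottleneck (Iryo 2019, Bar-Gera, Boyles, and Ravner 2026). Theorem~\ref{unstable} is a result of this kind for a different game. Two mathematical ideas also have precedents. Ordering itineraries by the parity of the number of reflections is basic to the theory of folding maps of an interval (Milnor and Thurston 1988). A path through all $2^T$ configurations recalls the example of Klee and Minty (1972).

\section{Assumptions}

\begin{enumerate}
\item The firm has $N\ge1$ units and sells in periods $1,\dots,T$ at one price $P\ge0$. Unsold units carry over. Its profit $\Pi$ is $P$ times expected sales.

\item A consumer wants one unit. It is worth $V_t$ if bought in period $t$, where $V_1<\dots<V_T=V$. We call this list the \emph{calendar}. The penalty for early purchase is $K_t=V-V_t$, and the net value is $w_t=V_t-P$.

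\item The number of potential consumers is Poisson with mean $\lambda>0$. Each either stays home, with utility zero, or visits in one period at a cost $c$, where $0<c<V$. He chooses without observing the stock.

\item Consumers who come in the same period are served in random order while stock lasts.

\item Consumers use a common mixed strategy. An equilibrium is described by the resulting arrival rates $\lambda_1,\dots,\lambda_T$.
\end{enumerate}

\section{Equilibrium behavior}\label{EB}

Let $Y_x$ be a Poisson variable with mean $x$, and define
\[
G(x)=\mathrm E\min\{Y_x,N\},\qquad S(x)=G'(x)=\Pr(Y_x\le N-1),\qquad h(x)=-\frac{S'(x)}{S(x)}.
\]
For $x>0$ we have $1/h(x)=\sum_{i=0}^{N-1}\frac{(N-1)!}{i!}x^{i-N+1}$. So $h$ is nondecreasing, and $0<h(x)\le1$ for $x>0$.

Write $x_t=\lambda_1+\dots+\lambda_t$. Expected sales through period $t$ are $g_t=G(x_t)$, and $\Pi=Pg_T$. Give each consumer in period $t$ a uniform rank $\theta\in[0,1]$. The number of consumers ahead of him is then Poisson with mean $x_{t-1}+\theta\lambda_t$. His chance of getting a unit and his utility are
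\begin{equation}\label{util}
a_t=\int_0^1S(x_{t-1}+\theta\lambda_t)\,d\theta,\qquad U_t=w_ta_t-c.
\end{equation}
Note that $a_t\lambda_t=g_t-g_{t-1}$.

In equilibrium every active period has $U_t\ge0$, so $c\lambda_t\le V(g_t-g_{t-1})$ and $x_T\le NV/c$. We say that demand is \emph{high} if $\lambda>NV/c$. Some consumers then stay home, and the equilibria are the solutions of
\begin{equation}\label{free}
w_ta_t\le c\ \text{ for all }t,\quad\text{with equality if }\lambda_t>0.
\end{equation}

It is easier to work with sales than with arrivals. For $0\le g<N$ let
\[
R(g)=\frac{c}{S(G^{-1}(g))}.
\]
This is the net value at which the last consumer in line breaks even. We have $R(0)=c$ and $R'(g)=c\,h(x)/S(x)^2$ at $x=G^{-1}(g)$. Hence \emph{$R$ is strictly increasing and strictly convex}.

Let $\bar R(g,g')$ be the average of $R$ over $[g,g']$, with $\bar R(g,g)=R(g)$. It is continuous and strictly increasing in each argument. Since $\int_g^{g'}R=c\,(G^{-1}(g')-G^{-1}(g))$, it tends to infinity as $g'\to N$, and
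\begin{equation}\label{avg}
a_t=c/\bar R(g_{t-1},g_t).
\end{equation}
Define $\Phi(g,w)$ as the unique $g'\ge g$ with $\bar R(g,g')=\max\{w,R(g)\}$. The function $\Phi$ is continuous. Where $w>R(g)$, it increases in $w$ and \emph{decreases} in $g$. Lastly, define the \emph{threshold} after period $t$ by
\[
M_t=P+R(g_t),\qquad M_0=P+c.
\]

\begin{lemma}\label{rec}
System~\eqref{free} has a unique solution, given by $g_0=0$ and $g_t=\Phi(g_{t-1},V_t-P)$. It is continuous in $P$ and $c$. Period $t$ is active if and only if $M_{t-1}<V_t$. If it is inactive then $M_t=M_{t-1}$. If it is active then
\begin{equation}\label{fold}
M_t>2V_t-M_{t-1}>V_t.
\end{equation}
In particular $M_t\ge V_t$ for all $t\ge1$.
\end{lemma}

\begin{proof}
By~\eqref{avg}, condition~\eqref{free} says that $w_t\le\bar R(g_{t-1},g_t)$, with equality if $g_t>g_{t-1}$. This is the definition of $\Phi$, and it shows when $t$ is active. Continuity follows from that of $\Phi$, since the solution depends only on the ratios $w_t/c$. If $t$ is active, strict convexity gives $w_t<\frac12(R(g_{t-1})+R(g_t))$, which is~\eqref{fold}.
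\end{proof}

Call period $t$ \emph{marginal} if $M_{t-1}=V_t$. A marginal period is inactive.

\section{High potential demand}

Demand is high throughout this section.

\subsection{Equilibrium arrival rates}

The next lemma is the key step. Derivatives of $g_t$ and $M_t$ are taken with respect to $P$.

\begin{lemma}\label{slope}
Suppose that the set of active periods among $1,\dots,t$ is constant on an open interval of prices, and has $m$ elements. Then $g_t$ is continuously differentiable there, and
\[
R'(g_t)\,g_t'<-2\ \text{ if $m$ is odd},\qquad g_t'>0\ \text{ if $m$ is even and positive}.
\]
Hence $M_t'<-1$ if $m$ is odd, and $M_t'\ge1$ if $m$ is even.
\end{lemma}

\begin{proof}
If $m=0$ then $g_t=0$. We use induction on $t$. An inactive period changes nothing, so let $t$ be active. Put
\[
\Delta=g_t-g_{t-1},\qquad \alpha=R(g_t)-w_t,\qquad \beta=w_t-R(g_{t-1}).
\]
All three are positive. The implicit function theorem, applied to $\int_{g_{t-1}}^{g_t}R=(V_t-P)\Delta$, gives differentiability and
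\begin{equation}\label{diff}
\alpha\,g_t'+\beta\,g_{t-1}'=-\Delta.
\end{equation}
The function $R$ lies strictly above its tangents at $g_{t-1}$ and $g_t$, and its average between them is $w_t$. Therefore
\[
\alpha<\tfrac12R'(g_t)\Delta,\qquad \beta>\tfrac12R'(g_{t-1})\Delta.
\]
If $m$ is odd, then $g_{t-1}'\ge0$, and~\eqref{diff} gives $g_t'\le-\Delta/\alpha<-2/R'(g_t)$. If $m$ is even, then $-g_{t-1}'>2/R'(g_{t-1})$. So $-\beta g_{t-1}'>\Delta$, and~\eqref{diff} gives $g_t'>0$. The last claim follows from $M_t'=1+R'(g_t)g_t'$.
\end{proof}

The \emph{Gray order} of the subsets of $\{1,\dots,t\}$ is defined recursively, starting from the list $(\emptyset)$ for $t=0$. In the list for $t-1$, replace each set $A$ by the pair $A,\,A\cup\{t\}$ if $|A|$ is even, and by $A\cup\{t\},\,A$ if $|A|$ is odd. For $T=2$ the list is $\emptyset,\{2\},\{1,2\},\{1\}$, which are Regions 1 to 4 of GHN. For $T=3$ it is
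\[
\emptyset,\ \{3\},\ \{2,3\},\ \{2\},\ \{1,2\},\ \{1,2,3\},\ \{1,3\},\ \{1\}.
\]
Sets of even and odd size alternate.

\begin{theorem}[Parity law]\label{parity}
Let demand be high, and let $N$ and the calendar be arbitrary. Let $I_A$ be the set of prices at which the set of active periods is $A$.
\begin{enumerate}
\item[(a)] Each $I_A$ is an interval, possibly a point or empty. As the price falls, the nonempty ones appear in the Gray order.
\item[(b)] On $I_A$, total arrivals and expected sales strictly decrease with the price if $|A|$ is odd. They strictly increase if $|A|$ is even and positive.
\item[(c)] If $V-c>2K_1$ and $K_{t-1}>2K_t$ for $t=2,\dots,T$, then all $2^T$ intervals have positive length.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $I_A^t$ be the set of prices at which the active periods among $1,\dots,t$ form $A$.

(a) Suppose the claim holds for the first $t-1$ periods. By Lemma~\ref{slope} and continuity, $M_{t-1}$ is strictly increasing on $I_A^{t-1}$ if $|A|$ is even, and strictly decreasing if $|A|$ is odd. Period $t$ is active where $M_{t-1}<V_t$. This is a lower part of the interval in the first case and an upper part in the second, as the Gray order requires.

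(b) This follows from (a), Lemma~\ref{slope}, and $x_T=G^{-1}(g_T)$.

(c) Put $V_0=c$. The assumption says that $2V_t-V_{t-1}>V$ for $t=1,\dots,T$, and it implies $V_0<V_1$. We show by induction that for every $A\subseteq\{1,\dots,t\}$ the range of $M_t$ on $I_A^t$ contains $(V_t,V+\varepsilon)$ for some $\varepsilon>0$. This holds for $M_0=P+c$.

Suppose it holds on $I_A^{t-1}$. On the part where $t$ is inactive, $M_t=M_{t-1}$ covers $[V_t,V+\varepsilon)$. The part where $t$ is active is an interval on which $M_{t-1}$ covers $(V_{t-1},V_t)$. At one of its ends $t$ becomes marginal, and $M_t$ tends to $V_t$. Where $M_{t-1}$ is close to $V_{t-1}$, inequality~\eqref{fold} gives $M_t>V$. Continuity completes the induction.
\end{proof}

For example, with $c=1$ and the calendar $(6,9,10)$, all eight patterns occur, whatever the stock.

\subsection{Profit maximization}

Profit is continuous in the price, positive for $0<P<V-c$, and zero otherwise. So an optimal price exists. A \emph{run} of a set of periods is a maximal block of consecutive periods in it.

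\begin{theorem}\label{price}
Let demand be high.
\begin{enumerate}
\item[(a)] For every $N$ and every calendar, the set of active periods at a profit-maximizing price has a run of odd length.
\item[(b)] Let $A\subseteq\{2,\dots,T\}$ have a run of odd length. Then there is a market with $N=1$ and $T$ periods in which the set of active periods at every profit-maximizing price is $A$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
The active set $A$ at an optimal price $P$ is nonempty. Suppose all its runs have even length. Then each inactive period is preceded by an even number of active ones.

We claim that the active set is $A$ on some interval $[P,P+\varepsilon)$. Suppose periods $1,\dots,t-1$ keep their status on such an interval. If $t$ is active at $P$, it stays active nearby by continuity. If it is inactive, then $M_{t-1}$ is increasing on the interval by Lemma~\ref{slope}, so it stays inactive. The claim follows by induction.

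Since $|A|$ is even, a slightly higher price gives higher sales, a contradiction.
\end{proof}

Part (b) is proved in Section~\ref{Aprice} of the Appendix. It shows that the \emph{number} of active periods at the optimum can be even, as with $A=\{2,4\}$. In that case the optimal price is a kink at which period 3 is about to become active.

Dispersed arrivals are not confined to special calendars or to a single unit. They arise, for instance, when a store is open for a long time and the holding cost per period is small.

\begin{proposition}\label{fine}
Fix $N$, $V$ and $c$, and let demand be high. Consider calendars with $V_1\le c+\delta$ and $V_t-V_{t-1}\le\delta$ for all $t\ge2$. Let $g^\circ$ maximize $g\,(V-R(g))$. As $\delta\to0$, the optimal prices tend to $V-R(g^\circ)$, and the number of periods active at these prices tends to infinity.
\end{proposition}

\begin{proof}
Let $\omega=\Phi(0,c+\delta)$, which tends to zero with $\delta$. An active period has $V_t-M_{t-1}\le\delta$, that is, $\bar R(g_{t-1},g_t)-R(g_{t-1})\le\delta$. By convexity the left-hand side is at least $\bar R(0,g_t-g_{t-1})-c$. So $g_t-g_{t-1}\le\omega$.

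For $P<V-c$ let $\gamma=R^{-1}(V-P)$. Since $M_T\ge V$, we have $g_T\ge\gamma$. The last active period starts with sales below $\gamma$, so $g_T\le\gamma+\omega$. Hence profit converges uniformly to $P\gamma=\gamma\,(V-R(\gamma))$. This is strictly concave in $\gamma$, with maximizer $g^\circ>0$. The optimal prices therefore converge, and the number of active periods is at least $g_T/\omega\to\infty$.
\end{proof}

For $N=1$ we have $R(g)=c/(1-g)$. The limiting price is $V-\sqrt{cV}$, and the limiting profit is $(\sqrt V-\sqrt c)^2$.

\subsection{A firm that must sell early may gain by selling earlier}

Now let the dates with values $V_1<\dots<V_T=V$ be compulsory. The firm may \emph{enlarge} the calendar by adding finitely many dates with any other values in $(0,V)$. As before, later dates have higher values. Define
\[
\gamma_0(P)=0,\qquad \gamma_t(P)=R^{-1}\big(\max\{V_t-P,c\}\big)\quad(t\ge1).
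\]

\begin{theorem}\label{calendar}
Let demand be high, and let $N$ and the compulsory calendar be arbitrary. At each price $P$, the largest expected sales over all enlarged calendars are
\[
g^*(P)=\max_{1\le t\le T}\Phi\big(\gamma_{t-1}(P),\,V_t-P\big).
\]
They are attained by adding at most one date, and none if $T=1$. The optimal profit is therefore
\[
\max_{1\le t\le T}\ \max_{P\ge0}\ P\,\Phi\big(\gamma_{t-1}(P),\,V_t-P\big).
\]
\end{theorem}

\begin{proof}
Take an enlarged calendar with positive sales. Let $v$ be the value of its last active date, and let $t$ be the smallest index with $v\le V_t$. Let $g$ be the sales before that date. Then $R(g)<v-P$. Also $g\ge\gamma_{t-1}$, because for $t\ge2$ the threshold after compulsory date $t-1$ is at least $V_{t-1}$. By the monotonicity of $\Phi$, total sales are
\[
\Phi(g,v-P)\le\Phi(\gamma_{t-1},v-P)\le\Phi(\gamma_{t-1},V_t-P)\le g^*(P).
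\]

Conversely, let $t$ attain the maximum in $g^*(P)$. Later dates cannot reduce sales. So it suffices to add at most one date, before date $t-1$, in such a way that sales through date $t-1$ equal $\gamma_{t-1}$. If $t=1$ or $V_{t-1}\le P+c$, nothing need be added. Otherwise we must make the threshold after date $t-1$ equal to $V_{t-1}$.

In the compulsory calendar $M_{t-1}\ge V_{t-1}>M_0$, so there is a last active period $s\le t-1$. It satisfies
\[
M_{s-1}<V_s\le V_{t-1}\le M_s.
\]
Insert, just before $s$, a date with value $v\in[M_{s-1},V_s)$, where $v=M_{s-1}$ means inserting nothing. This respects the order of the values, since $M_{s-1}\ge V_{s-1}$ when $s\ge2$.

The threshold after the new date is continuous in $v$. It starts at $M_{s-1}$, and by~\eqref{fold} it exceeds $V_s$ when $v$ is near $V_s$. At some $\bar v$ it therefore equals $V_s$, and date $s$ is marginal. As $v$ goes from $M_{s-1}$ to $\bar v$, the threshold after date $s$ moves continuously from $M_s$ to $V_s$. For some $v$ it equals $V_{t-1}$. Dates $s+1,\dots,t-1$ are then inactive, and the threshold after date $t-1$ is $V_{t-1}$.
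\end{proof}

Each of the $T$ problems in the theorem involves at most two neighboring compulsory dates. The exponentially many regimes of Theorem~\ref{parity} need not be examined.

\medskip
\noindent{\bf Example 1} Let $N=1$, and let the compulsory values be $c+4$ and $c+5$. By Lemma~\ref{linear} in the Appendix, as $c\to\infty$ the scaled profit $c\,\Pi(P)$ converges uniformly to $P(8-2P)$ on $[0,3]$, to $2P$ on $[3,4]$, and to $P(10-2P)$ on $[4,5]$. Its maximum tends to 8. Now add a date with value $c+3.5$ and charge $P=3$. Then $c\,\Pi\to9$. For large $c$, opening earlier than required strictly raises the optimal profit.

\subsection{Choosing dates from a list}

Theorem~\ref{calendar} relies on the freedom to place the added date exactly. Without that freedom, the firm may need a combination of dates to bring the threshold to the right level.

\begin{theorem}\label{hard}
Let demand be high and $N=1$. Given integer values for two compulsory dates and for a finite list of optional dates, an integer arrival cost, and a rational target, it is NP-hard to decide whether some choice of optional dates and price gives a profit at least equal to the target.
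\end{theorem}

The proof is in Section~\ref{Ahard} of the Appendix. The numbers are written in binary, and we do not claim hardness in the strong sense.

\section{Potential demand of any size}

Now let $\lambda$ be arbitrary and fix $P<V$. Write the equilibrium utility as $u-c$, where $u\ge c$. The arrival rates then solve~\eqref{free} with $u$ in place of $c$. For each $u>0$, let $X(u)$ be the total arrival rate in that solution. The equilibria correspond one to one to the values of $u$ satisfying
\begin{equation}\label{low}
u>c\ \text{ and }\ X(u)=\lambda,\qquad\text{or}\qquad u=c\ \text{ and }\ X(c)\le\lambda.
\end{equation}
The function $X$ is continuous and vanishes for $u\ge w_T$. It tends to infinity as $u\to0$, because $S(X(u))\le u/w_T$.

\subsection{The number of equilibria}

The parity law also holds with $u$ in place of the price. This gives an exact bound on multiplicity.

\begin{theorem}\label{count}
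For any $N$, $\lambda$, calendar, and price $P<V$, there are at most $2^T-1$ equilibria. The bound is attained for every $N$ and $T$. Specifically, let $r>1$ be large enough that $S(r-1)<r^{-T}$, and let $w_t=cr^t$ and $\lambda=r-1$. Then each nonempty set of periods is the active set of exactly one equilibrium, and in each of these equilibria all consumers arrive.
\end{theorem}

The proof is in Section~\ref{Acount} of the Appendix.

\medskip
\noindent{\bf Example 2} With $N=1$, $c=1$, $\lambda=6$, and net values $(7,49,343)$, there are seven equilibria.
\medskip

Despite this multiplicity, the restriction on optimal prices survives if the firm can select the equilibrium.

\begin{corollary}
For any $N$, $\lambda$, and calendar, if a price and an equilibrium at that price jointly maximize profit, then the active set has a run of odd length.
\end{corollary}

\begin{proof}
The active set is nonempty. Suppose all its runs are even, and let $u$ be as in~\eqref{low}. By the proof of Theorem~\ref{price}(a), with arrival cost $u$, a slightly higher price strictly raises $X(u)$. If the new value is at least $\lambda$, then at the new price $X(u')=\lambda$ for some $u'\ge u$, which is an equilibrium. If it is below $\lambda$, then so was the old value. Hence $u=c$, and the new rates are an equilibrium. In both cases the price rises and sales do not fall.
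\end{proof}

\subsection{Stability}

Suppose the sale recurs, and consumers shift toward choices that have done well. Let $\lambda_0=\lambda-x_T$ and $U_0=0$ describe staying home. The replicator dynamics are
\[
\dot\lambda_t=\lambda_t\Big(U_t-\frac1\lambda\sum_{s=0}^T\lambda_sU_s\Big),\qquad t=0,\dots,T.
\]

\begin{theorem}\label{unstable}
For any $N$, $\lambda$, calendar, and price, consider an equilibrium in which all consumers arrive and at least two periods are active. The linearization of the replicator dynamics at this equilibrium has an eigenvalue with positive real part. The equilibrium is therefore unstable.
\end{theorem}

A single rush, in turn, need not be an equilibrium. A consumer may prefer to come just before it or long after it.

\begin{corollary}\label{never}
Suppose that $w_TS(\lambda)>\max\{c,\,w_1G(\lambda)/\lambda\}$, and that $w_{t-1}>w_tG(\lambda)/\lambda$ for $t=2,\dots,T$. Then from almost every initial state the replicator dynamics do not converge.
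\end{corollary}

Both proofs are in Section~\ref{Aunstable} of the Appendix.

\medskip
\noindent{\bf Example 3} The conditions of Corollary~\ref{never} hold for $N=1$, $c=1$, $\lambda=1$, and net values $(5,7,10)$.

\section{Conclusion}

Under high demand, each period with arrivals reverses the response of demand to the price. The upward-sloping demand found by GHN is the first such reversal, and their conclusion that the best price brings consumers at one time reflects the fact that two periods allow no odd run longer than one. Their advice against selling early holds for any stock if the firm is free to follow it. Once an early date is compulsory, a further and earlier date can help, and one is enough if it can be placed freely.

Two questions remain open. Theorem~\ref{price}(b) does not determine which sets containing the first period can be optimal. We also do not know the complexity of finding the exact optimal price when the calendar is fixed.

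\section{Appendix}

\subsection{A piecewise linear limit}

Let $N=1$ and $V_t=c+b_t$, where $0<b_1<\dots<b_T=W$. Define
\begin{equation}\label{lin}
m_0(P)=P,\qquad m_t(P)=b_t+|m_{t-1}(P)-b_t|,\qquad L(P)=P\,(m_T(P)-P).
\end{equation}
Equivalently, $m_t=\max\{m_{t-1},2b_t-m_{t-1}\}$. Each $m_t$ is 1-Lipschitz in $P$. For $P\ge W$ both $L$ and $\Pi$ vanish.

\begin{lemma}\label{linear}
Let demand be high, $c\ge4W$, and $0\le P\le W$. Put $\eta=8W^2/c$. Then
\[
|cg_t-(m_t-P)|\le2t\eta,\qquad |M_t-c-m_t|\le(2t+1)\eta,\qquad |c\,\Pi-L|\le16TW^3/c.
\]
\end{lemma}

\begin{proof}
Let $y_t=cg_t$ and $\rho(y)=R(y/c)-c=y+y^2/(c-y)$. Let $\psi_t(y)=\max\{y,\,2(b_t-P)-y\}$.

If $t$ is active, then $b_t-P$ is the average of $\rho$ over $[y_{t-1},y_t]$, so it is at least $(y_{t-1}+y_t)/2$. Hence $y_t\le\psi_t(y_{t-1})$, and this also holds if $t$ is inactive. By induction $y_t\le2W$.

On $[0,2W]$ we have $y\le\rho(y)\le y+\eta$. Whether or not $t$ is active, $b_t-P$ is at most the average of $\rho$ over $[y_{t-1},y_t]$, hence at most $(y_{t-1}+y_t)/2+\eta$. So $y_t\ge\psi_t(y_{t-1})-2\eta$.

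Now $m_t-P=\psi_t(m_{t-1}-P)$ and $\psi_t$ is 1-Lipschitz, which gives the first bound. The others follow from $M_t-c=P+\rho(y_t)$ and $c\,\Pi=Py_T$.
\end{proof}

\subsection{Proof of Theorem~\ref{price}(b)}\label{Aprice}

\emph{The calendar.} Let $j$ be the period just before the last odd run of $A$. It exists because $1\notin A$. Then $j\notin A$, $j+1\in A$, and an odd number of elements of $A$ follow $j$. Call the first, third, fifth, \dots\ of these \emph{large}, and call all other elements of $A$ \emph{small}. The last element of $A$ is large.

Fix $0<\varepsilon<1/(8T^2)$. Let $e_t=1$ for large $t$ and $e_t=\varepsilon$ for small $t$, and put
\[
P^*=2\sum_{t\in A}e_t\in[2,2T].
\]
Write $m_t^*=m_t(P^*)$. Starting from the auxiliary number $b_0=P^*-\varepsilon$, define
\[
b_t=\begin{cases}
m_{t-1}^*+e_t,& t\in A,\\
m_{t-1}^*,& t=j,\\
(b_{t-1}+m_{t-1}^*)/2,&\text{otherwise.}
\end{cases}
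\]
The overshoot $o_t=m_t^*-b_t$ equals $e_t$, $0$, and $o_{t-1}/2$ in the three cases. Since $o_0=\varepsilon$ and $j+1\in A$, it is positive for $t\ne j$, and the $b_t$ strictly increase. Thus $m^*_{t-1}<b_t$ for $t\in A$, and $m^*_{t-1}>b_t$ for $t\notin A\cup\{j\}$. Each $t\in A$ raises $m^*$ by $2e_t$, and other periods leave it unchanged. So $m_T^*=2P^*>b_T$ and $L(P^*)=(P^*)^2$.

\emph{$P^*$ is the unique maximizer of $L$.} For $t>j$ we have $m_{t-1}(P)\ge b_{t-1}$, and therefore
\begin{equation}\label{cap}
m_t(P)\le\max\{m_{t-1}(P),\,2b_t-b_{t-1}\},\qquad
2b_t-b_{t-1}=\begin{cases}m_t^*+o_{t-1},&t\in A,\\ m_t^*,&t\notin A.\end{cases}
\end{equation}

First let $|P-P^*|\le1$, and put $d_t=m_t(P)-m_t^*$. Then $|d_t|\le1$, and $d_j\ge0$ because $m_j(P)\ge b_j=m_j^*$. Consider $t>j$.
\begin{itemize}
\item If $t$ is large and $d_{t-1}\ge0$, then $m_{t-1}(P)\le b_t$, so $d_t=-d_{t-1}\le0$.
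\item If $t$ is small and $d_{t-1}\le0$, then again $m_{t-1}(P)\le b_t$, so $d_t=-d_{t-1}\ge0$.
\item If $t\notin A$, then $d_{t-1}\le d_t\le\max\{d_{t-1},0\}$ by~\eqref{cap}, so the weak sign is kept.
\end{itemize}
After $j$, large and small periods alternate, beginning and ending with a large one. Hence $d_T\le0$, and $L(P)\le P(2P^*-P)=(P^*)^2-(P-P^*)^2$.

Next let $|P-P^*|>1$ and $P\le b_T$. A large $t$ has $o_{t-1}\le\varepsilon$. A small $t>j$ has $o_{t-1}\le1$ and $m_t^*\le2P^*-2$. So $2b_t-b_{t-1}\le2P^*+\varepsilon$ for all $t>j$. Also $m_j(P)\le m_j^*+|P-P^*|\le2P^*+2T\varepsilon$. By~\eqref{cap}, $m_T(P)\le2P^*+2T\varepsilon$, and
\[
L(P)\le(P^*)^2-(P-P^*)^2+4T\varepsilon P^*<(P^*)^2.
\]

\emph{Return to the model.} Let $V_t=c+b_t$, with any $\lambda>V/c$, and let $c\to\infty$. By Lemma~\ref{linear}, every optimal price $P_c$ tends to $P^*$, and $M_t(P_c)-c\to m_t^*$. So for large $c$ the active set at $P_c$ is $A$ or $A\cup\{j\}$, and no period other than $j$ is marginal.

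Suppose it is $A\cup\{j\}$. Then the active set is constant near $P_c$, so $\Pi'(P_c)=0$. If $|A|+1$ is even, Lemma~\ref{slope} gives $\Pi'(P_c)>0$. If it is odd, the same lemma and $R'(g)=c/(1-g)^2$ give
\[
c\,\Pi'(P_c)<cg_T-2P_c(1-g_T)^2\longrightarrow P^*-2P^*<0.
\]
Both cases are contradictions for large $c$. So the active set is $A$. \qed

\subsection{Proof of Theorem~\ref{hard}}\label{Ahard}

We reduce from Subset Sum, which is NP-complete (Garey and Johnson 1979). The input consists of positive integers $s_1,\dots,s_n$ with sum $\Sigma$, and a positive integer $\sigma\le\Sigma$. The question is whether some of the $s_i$ sum to $\sigma$. Put
\[
D=4\Sigma,\qquad E=\sum_{i=1}^n(-1)^{n-i}3^i,\qquad B=2(DE+\sigma).
\]
In the notation of~\eqref{lin}, the compulsory dates have $b=4B$ and $b=5B$. For each \emph{level} $i=1,\dots,n$ there are two optional dates $b=3B+d$, with offsets
\[
d=3^iD\qquad\text{and}\qquad d=3^iD+(-1)^{n-i}s_i.
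\]
Since $E\ge2\cdot3^{n-1}$, all offsets lie in $(0,B)$. For a given choice of optional dates, let $m(P)$ be the value of recursion~\eqref{lin} just before the first compulsory date. Let $e(P)=|m(P)-4B|$.

\emph{Step 1. The number $e(3B)$ is an even integer. Some choice makes it zero if and only if the Subset Sum instance has a solution.} At $P=3B$, follow the quantity $z=m_t-3B$. It starts at $0$, and a date with offset $d$ changes it to $\max\{z,2d-z\}$. Before level $i$ we have $z\le2(3^{i-1}D+\Sigma)$. So the first chosen offset $d$ of that level satisfies $d-z\ge3^{i-1}D-3\Sigma\ge\Sigma$. It changes $z$ to $2d-z\ge d+\Sigma$, after which a second date of the same level has no effect.

Thus the final $z$ is twice an alternating sum, with one offset from each level used and a plus sign on the highest. It is even, as is $B$. Suppose $z=B$. The terms $\pm s_i$ and $\sigma$ have total size at most $2\Sigma<D$. So the alternating sum of the powers $3^i$ over the levels used equals $E$. Expansions in base 3 with digits $-1,0,1$ are unique. Hence every level is used, and level $i$ has sign $(-1)^{n-i}$. The equation $z=B$ now says that $\sum_{i\in J}s_i=\sigma$, where $J$ is the set of levels that contribute the offset containing $s_i$. Conversely, a solution $J$ tells us which one date to choose at each level.

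\emph{Step 2. The maximum of $L$.} After the two compulsory dates the recursion has the value $\max\{4B+e,\,6B-e\}$. So
\[
L(P)=\max\big\{P(4B+e(P)-P),\ \ 9B^2-(P-3B)^2-Pe(P)\big\}.
\]
For $P\le4B$ we have $P\le m(P)\le8B-P$, so the first term is at most $P(8B-2P)\le8B^2$. For $P>4B$ we have $m(P)=P$, and the first term is zero.

If the instance has a solution, then $L(3B)=9B^2$ for some choice of dates. If not, then every choice has $e(3B)\ge2$, and so $e(P)\ge2-|P-3B|$. Either $|P-3B|\ge1$ or $Pe(P)\ge1$, and hence $L(P)\le9B^2-1$ for all $P$.

\emph{Step 3. Return to the model.} Take $c=64(2n+2)(5B)^3$, values $c+b$, and $\lambda=2>V/c$. By Lemma~\ref{linear}, $|c\,\Pi-L|\le1/4$ for every price and choice of dates. So the target $(9B^2-\frac12)/c$ can be reached exactly when the instance has a solution. All numbers have polynomial length. \qed

\subsection{Proof of Theorem~\ref{count}}\label{Acount}

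Write $S_t=S(x_t)$ and $h_t=h(x_t)$.

\begin{lemma}\label{ineq}
If $\lambda_t>0$, then
\[
a_t-S_t<\tfrac12h_t\,a_t\lambda_t\qquad\text{and}\qquad S_{t-1}-a_t>\tfrac12h_{t-1}\,a_t\lambda_t.
\]
\end{lemma}

\begin{proof}
All integrals are over $[x_{t-1},x_t]$. Integration by parts gives
\[
\lambda_t(a_t-S_t)=\int(x-x_{t-1})h(x)S(x)\,dx,\qquad
\lambda_t(S_{t-1}-a_t)=\int(x_t-x)h(x)S(x)\,dx.
\]
Since $S$ is strictly decreasing,
\[
\int(x-x_{t-1})S(x)\,dx<\tfrac12a_t\lambda_t^2<\int(x_t-x)S(x)\,dx.
\]
Now use $h_{t-1}\le h(x)\le h_t$ and $h_t>0$. If $h_{t-1}=0$, the second claim is just $S_{t-1}>a_t$.
\end{proof}

\emph{The upper bound.} Consider the solution of~\eqref{free} with cost $u>0$. Let $\mu_t(u)=u/S_t$. By Lemma~\ref{rec}, period $t$ is active exactly when $\mu_{t-1}<w_t$.

Take an open interval of $u$ on which the active set among $1,\dots,t$ is constant, and let $y_t=-u\,dx_t/du$. For an active $t$, implicit differentiation of $G(x_t)-G(x_{t-1})=u\lambda_t/w_t$ gives
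\[
(a_t-S_t)\,y_t+(S_{t-1}-a_t)\,y_{t-1}=a_t\lambda_t.
\]
By Lemma~\ref{ineq}, $y_{t-1}\le0$ implies $h_ty_t>2$, and $h_{t-1}y_{t-1}>2$ implies $y_t<0$. Since $y_0=0$, we have $h_ty_t>2$ after an odd number of active periods, and $y_t<0$ after a positive even number.

Now $d\ln\mu_t/d\ln u=1-h_ty_t$, so $\mu_t$ is strictly monotone on the interval. As in Theorem~\ref{parity}(a), it follows by induction that each active set occurs on an interval of values of $u$. If the set is nonempty, $X$ is strictly monotone there. So $X(u)=\lambda$ has at most one solution for each nonempty set, and at most $2^T-1$ solutions in $(0,\infty)$.

If the second case of~\eqref{low} gives an equilibrium, then one of these solutions lies in $(0,c]$, because $X(u)\to\infty$ as $u\to0$. That solution is not counted in the first case. So there are at most $2^T-1$ equilibria.

\emph{The construction.} Normalize $c=1$. We use two facts about a point $u\ge1$.

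(i) \emph{If $\mu_t(u)=r^t$ with $0\le t<T$, then $X(u)>\lambda$ and $\mu_{t+1}(u)>r^T$.} Indeed, period $t+1$ is active and $a_{t+1}=S_t/r$. Let $\ell=\lambda_{t+1}$. Since $h\le1$, we have $S(x_t+x)\ge S_te^{-x}$. So
\[
\frac1r\ge\frac{1-e^{-\ell}}{\ell}>\frac1{\ell+1},
\]
and $\ell>r-1=\lambda$. Since $h$ is nondecreasing, $S_{t+1}\le S_tS(\ell)<S_tr^{-T}$. Hence $\mu_{t+1}>r^T$.

(ii) \emph{If $\mu_T(u)=r^T$, then $X(u)<\lambda$.} Indeed, $S(X(u))=ur^{-T}>S(\lambda)$.

Fix $\bar u>r^T$. We build, for $t=0,\dots,T$, a list of $2^t+1$ points running from $1$ to $\bar u$. Of any two neighbors in the list, one has $\mu_t=r^t$ and the other has $\mu_t>r^T$. For $t=0$ the list is $(1,\bar u)$.

Given the list for $t<T$, insert strictly between each pair of neighbors a point with $\mu_t=r^{t+1}$. At the new points period $t+1$ is marginal, so $\mu_{t+1}=r^{t+1}$. At the old points $\mu_{t+1}>r^T$, by (i) or because $\mu_{t+1}\ge\mu_t$. This gives the list for $t+1$.

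In the final list, the points added last have $X<\lambda$ by (ii). All other points except $\bar u$ have $X>\lambda$ by (i). So each of the first $2^T-1$ gaps contains a solution $u>1$ of $X(u)=\lambda$. By the first part of the proof, these equilibria have different active sets. \qed

\subsection{Proofs of Theorem~\ref{unstable} and Corollary~\ref{never}}\label{Aunstable}

\begin{proof}[Proof of Theorem~\ref{unstable}]
The states in which everyone chooses one of the active periods form an invariant face of the simplex. It suffices to show that the linearization on this face has positive trace.

Renumber the active periods as $1,\dots,m$. Use the coordinates $x_1,\dots,x_{m-1}$, with $x_0=0$ and $x_m=\lambda$. Let $u>0$ be the common equilibrium value of $w_ta_t$, and at any state on the face put
\[
F_s=\lambda_s(w_sa_s-u)=w_s\big(G(x_s)-G(x_{s-1})\big)-u\,(x_s-x_{s-1}).
\]
The dynamics become
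\[
\dot x_t=\sum_{s\le t}F_s-\frac{x_t}{\lambda}\sum_{s\le m}F_s.
\]
At the equilibrium all $F_s$ vanish, and only $F_t$ and $F_{t+1}$ depend on $x_t$. Using $w_s=u/a_s$ and then Lemma~\ref{ineq},
\[
\frac{\partial\dot x_t}{\partial x_t}
=u\left[\frac{x_t}{\lambda}\Big(\frac{S_t}{a_{t+1}}-1\Big)-\frac{\lambda-x_t}{\lambda}\Big(1-\frac{S_t}{a_t}\Big)\right]
>\frac{u\,h_t}{2\lambda}\big[x_t\lambda_{t+1}-(\lambda-x_t)\lambda_t\big].
\]
The last bracket equals $E_{t-1}-E_t$, where $E_t=x_t(\lambda-x_{t+1})\ge0$ and $E_0=E_{m-1}=0$. Summing by parts, the trace is strictly greater than
\[
\frac{u}{2\lambda}\sum_{t=1}^{m-1}h_t(E_{t-1}-E_t)=\frac{u}{2\lambda}\sum_{t=1}^{m-2}(h_{t+1}-h_t)E_t\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{never}]
In every state $U_T\ge w_TS(\lambda)-c>0$, so in equilibrium nobody stays home. If all come in one period $t\ge2$, then period $t-1$ is strictly better. If all come in period 1, then period $T$ is strictly better. So Theorem~\ref{unstable} applies to every equilibrium, and by Theorem~\ref{count} there are finitely many.

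We use two standard facts. First, if an interior orbit of the replicator dynamics converges, its limit is an equilibrium (Hofbauer and Sigmund 1998). Otherwise some choice would eventually earn more than the average by a fixed margin, and its share would grow without bound. Second, suppose a smooth flow has an eigenvalue with positive real part at a rest point. Then all points whose forward orbits stay in a small neighborhood lie on a $C^1$ manifold of lower dimension. This is the center-stable manifold theorem (Shub 1987), applied to the time-one map.

By~\eqref{util} our vector field extends smoothly beyond the simplex. So the states that converge to a given equilibrium lie in countably many preimages of such a manifold under the flow, and they form a null set. The boundary of the simplex is also null.
\end{proof}

\section{Notation}

\begin{center}
\begin{tabular}{|l|l|}
\hline
$N$, $T$ & Numbers of units and of periods\\ \hline
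$P$, $c$, $\Pi$ & Price, arrival cost, expected profit\\ \hline
$V_t$, $K_t$, $w_t$ & Value in period $t$, penalty $V-V_t$, net value $V_t-P$\\ \hline
$\lambda$, $\lambda_t$ & Mean number of potential consumers, arrival rate in period $t$\\ \hline
$x_t$, $g_t$ & Expected arrivals and expected sales through period $t$\\ \hline
$a_t$, $U_t$ & Chance of getting a unit and utility in period $t$\\ \hline
$G$, $S$, $h$ & Expected sales given arrivals, its derivative, and $-S'/S$\\ \hline
$R$, $\bar R$ & Break-even net value of the last consumer in line, and its average\\ \hline
$\Phi(g,w)$ & Sales after a period with net value $w$ that starts from sales $g$\\ \hline
$M_t$ & Value that period $t+1$ must exceed to be active\\ \hline
$X(u)$ & Total arrivals under free entry at arrival cost $u$\\ \hline
\end{tabular}
\end{center}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
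\setlength{\parskip}{3pt}

Bar-Gera, H., S. D. Boyles, and L. Ravner (2026). Departure time choice with parametric heterogeneity: Equilibrium and instability. arXiv:2604.13831.

Chwe, M. S.-Y. (1989). The discrete bid first auction. \emph{Economics Letters} 31, 303--306.

Garey, M. R., and D. S. Johnson (1979). \emph{Computers and Intractability}. Freeman.

Glazer, A., and R. Hassin (1983). ?/M/1: On the equilibrium distribution of customer arrivals. \emph{European Journal of Operational Research} 13, 146--150.

Glazer, A., R. Hassin, and I. Nowik (2023). How advance sales can reduce profits: When to buy, when to sell, and what price to charge. \emph{Manufacturing \& Service Operations Management} 25, 1730--1747. arXiv:1912.02869.

Haviv, M., and L. Ravner (2021). A survey of queueing systems with strategic timing of arrivals. \emph{Queueing Systems} 99, 163--198.

Hirsch, J., and E. Tang (2025). Cued to queue: Information in waiting-line auctions. arXiv:2502.19553.

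Hofbauer, J., and K. Sigmund (1998). \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press.

Holt, C. A., and R. Sherman (1982). Waiting-line auctions. \emph{Journal of Political Economy} 90, 280--294.

Hopkins, E., and R. M. Seymour (2002). The stability of price dispersion under seller and consumer learning. \emph{International Economic Review} 43, 1157--1190.

Iryo, T. (2019). Instability of departure time choice problem: A case with replicator dynamics. \emph{Transportation Research Part B} 126, 353--364.

Klee, V., and G. J. Minty (1972). How good is the simplex algorithm? In \emph{Inequalities III}, 159--175. Academic Press.

Lauermann, S., and A. Speit (2023). Bidding in common-value auctions with an unknown number of competitors. \emph{Econometrica} 91, 493--527.

Liu, Q., and G. J. van Ryzin (2008). Strategic capacity rationing to induce early purchases. \emph{Management Science} 54, 1115--1131.

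Liu, Y., and D. Zhan (2026). Advance versus spot selling in queueing systems: The effect of uncertainty sources. arXiv:2610.30156.

Milnor, J., and W. Thurston (1988). On iterated maps of the interval. In \emph{Dynamical Systems}, Lecture Notes in Mathematics 1342, 465--563. Springer.

Rasooly, I., and C. Gavidia-Calderon (2021). The importance of being discrete: On the (in-)accuracy of continuous approximations in auction theory. arXiv:2006.03016.

Shub, M. (1987). \emph{Global Stability of Dynamical Systems}. Springer.

Su, X., and F. Zhang (2009). On the value of commitment and availability guarantees when selling to strategic consumers. \emph{Management Science} 55, 713--726.

Xie, J., and S. M. Shugan (2001). Electronic tickets, smart cards, and online prepayments: When and how to advance sell. \emph{Marketing Science} 20, 219--243.

\endgroup

\end{document}
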